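# Minimax Active Learning up to Logarithmic Factors via Regret-Weighted Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimax log-loss regret of active learning is a conditional capacity, minimized over all adaptive selection policies. This expression involves the whole labeling horizon, and its greedy minimization can be far from optimal. In this work, the problem is solved up to logarithmic factors in the number of labels. The results hold for every well-specified class of $M$ hypotheses and every finite pool, with arbitrary label noise and test distribution. First, a myopic criterion with no tuning parameters is introduced, which weights the information about each hypothesis by the regret incurred under it. For every prior, its Bayes regret after $O\big(\frac n\gamma\log\frac{nM}{\varepsilon}\log\frac{\log M}{\varepsilon}\big)$ labels is at most $1+\gamma$ times that of the best adaptive $n$-label policy, plus $\varepsilon$. Next, when queries can be repeated, the minimax regret is characterized to the same accuracy by a single-letter formula, in which the factor $\gamma^{-1}\log M$ is shown to be unavoidable. Finally, for finite alphabets, a randomized policy attains the same guarantee for the worst-case regret, in time polynomial in the model size, the budget and $1/\varepsilon$.**

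***Index Terms*—Minimax learning, active learning, redundancy-capacity, myopic policies.**

## I. Introduction

An active learner chooses which features to label in order to predict well on future test features. Shayovitz and Feder [1] formulated this task as the minimization of the worst-case log-loss regret. They showed that the optimal value is a conditional capacity, and obtained from it a selection criterion, denoted UAL. They also noted that optimizing it over policies is intractable and that it is not adaptively submodular. Finding approximately optimal policies was left open.

In practice the policy is chosen myopically. BALD [2] maximizes the information that the next label carries about the model. Greedy UAL, also known as expected predictive information gain [3], maximizes the information that it carries about the test label. The first can spend its budget on irrelevant parameters. The second misses labels which are useful only in combination [4], [5]. Guarantees are available in special models, such as linear regression [6].

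One general approach relies on adaptive submodularity [7], applied to a surrogate objective. It gives logarithmic guarantees for identifying a class of hypotheses from deterministic tests [4]. The extensions to noisy tests in [8] and [9] depend on how strongly the tests separate the hypotheses. For example, the bound in [9] concerns binary tests whose noise does not depend on the hypothesis, and it diverges as the noisiest test approaches a fair coin.

Another approach weights pairs of hypotheses by their distance [10]. For probabilistic models, it has been analyzed under a constant-entropy assumption, in terms of a splitting index [11]. Price and Zhou [12] obtained a logarithmically competitive algorithm for binary classifiers. For logistic regression, the bound in [13] is a polynomial of high degree in the optimal number of labels.

In addition, the decision-estimation coefficient [14]–[16] gives single-letter bounds on the minimax risk of general interactive problems with bounded loss. Its upper and lower bounds differ by a factor of about $\log M$ in the sample size. The characterization given here belongs to this tradition. Its new features are the leading factor $1+\gamma$ for the expected, unbounded log-loss, and an explicit myopic rule which competes with the optimal policy for each prior separately.

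In this contribution, a criterion denoted RWI (Regret-Weighted Information) is proposed. For any well-specified finite class and finite pool, RWI comes within a factor $1+\gamma$ and an additive $\varepsilon$ of the optimal $n$-label regret. The number of labels it needs is nearly linear in $n$ and polylogarithmic in $M$ and $1/\varepsilon$, with no dependence on the noise. The dependence on $\varepsilon$ is essential. When the test features can be queried, passive learning already reaches regret $\varepsilon$ with $\varepsilon^{-1}\log M$ labels, so an overhead of that order would forfeit the benefit of active learning.

Section II defines RWI, states its guarantee and compares it with BALD and greedy UAL. Section III treats the minimax regret. Section IV applies the results to noisy diagnosis and to continuous classes. The main proofs are in the appendices.

## II. Regret-Weighted Active Learning in the Stochastic Setting

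Let $\Theta$ be a class of $M\ge2$ hypotheses which contains the true parameter $\theta$, and let $\mathcal Z$ be a finite pool. Querying $z\in\mathcal Z$ returns a label with law $P_{\theta,z}$. Labels are independent given $\theta$ and may take values in any standard Borel space. Two protocols are considered:

- In the *repeated* protocol, a feature may be queried again and returns a fresh label.
- In the *persistent* protocol, each feature can be labeled only once.

An uninformative query is always available. Unless stated otherwise, the results hold in both protocols.

The test feature $X\sim p(x)$ is independent of $\theta$ and of the training data, and its label is $Y\sim p(y|x,\theta)$. The law of $(X,Y)$ is denoted $T_\theta$. No relation between the pool and the test features is assumed. Logarithms are natural, $D$ is the Kullback-Leibler divergence and $h$ is the binary entropy.

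A policy $\phi$ collects a transcript $O_n$ of $n$ queries and labels, from which a learner $q$ is formed. The minimax regret is

$$R_n=\inf_{\phi,q}\max_\theta\ \mathbf E_\theta\log\frac{p(Y|X,\theta)}{q(Y|X,O_n)}.\tag{1}$$

Policies may be randomized. Showing the random seed to the learner does not change (1): the law of the seed given the data does not depend on $\theta$, and averaging over it cannot increase the regret. For a prior $\pi$, the optimal Bayes regret is

$$R_n(\pi)=\inf_\phi I(\theta;Y|X,O_n)\le R_n.\tag{2}$$

The Redundancy-Capacity theorem of [1] expresses (1) as the minimum over $\phi$ of the maximum over $\pi$ of this mutual information.

For a distribution $\mu$ on $\Theta$, let $T_\mu$ and $P_{\mu,z}$ be the corresponding mixtures, and define

$$r_\mu(\theta)=D(T_\theta\|T_\mu),\qquad k_\mu(\theta,z)=D(P_{\theta,z}\|P_{\mu,z}).$$

Their averages under $\mu$ are the current Bayes regret $R(\mu)=I(\theta;Y|X)$ and the BALD score $B(\mu,z)$. The proposed criterion is

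$$S(\mu,z)=\mathbf E_{\theta\sim\mu}\Big[\big(r_\mu(\theta)+R(\mu)\big)\,k_\mu(\theta,z)\Big].\tag{3}$$

Let $S^*(\mu)$ be its maximum over the available features. At each step, RWI queries a maximizer of $S(\mu_t,\cdot)$, where $\mu_t$ is the current posterior. It predicts with the posterior mixture.

The first theorem replaces submodularity. It states that no plan, however adaptive, can gain much more per label than the best one-step score.

*Theorem 1 (Multi-Step Gain):* For every $\mu$ and $n$,

$$R(\mu)-R_n(\mu)\le 880\,n\,S^*(\mu).$$

The proof is provided in Appendix A.

In what follows, $n\ge1$, $0<\gamma\le1$, $0<\varepsilon\le\frac12$, and

$$N_0(n,\gamma,\varepsilon)=C\,\frac n\gamma\,\log\frac{nM}{\varepsilon}\,\log\frac{\log M}{\varepsilon},\tag{4}$$

where $C$ is a sufficiently large absolute constant.

*Theorem 2 (Competitive Myopic Selection):* For every prior $\pi$ and every $N\ge N_0(n,\gamma,\varepsilon)$, RWI satisfies

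$$I(\theta;Y|X,O_N)\le(1+\gamma)R_n(\pi)+\varepsilon.$$

The proof is provided in Appendix B.

*Remark 1:* RWI does not know $n$, $\gamma$ or $\varepsilon$, so one policy satisfies all these bounds simultaneously. It suffices to maximize (3) within a factor of two, at the cost of increasing $C$. For finite alphabets, one step takes $O(M(|\mathcal Z|+|\mathcal X|)|\mathcal Y|)$ operations, where $\mathcal X$ and $\mathcal Y$ are the test feature and label alphabets.

### A. Interpretation of the Criterion

The score has two parts,

$$S(\mu,z)=\mathbf E_\mu\big[r_\mu(\theta)k_\mu(\theta,z)\big]+R(\mu)B(\mu,z).$$

The first part is exploitation. It favors labels which would expose the hypotheses under which the current learner predicts badly, even if these hypotheses are improbable. The second part is exploration, priced at the current regret. It credits a label which says nothing about the test but may unlock other labels. Theorem 1 shows that these two effects account for every benefit of planning ahead.

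### B. Relation to Other Information Theoretic Criteria

Neither of the usual criteria satisfies Theorem 2. The following noiseless examples are in the spirit of [4] and [5]. In both, the components of $\theta$ are independent, $u$ is uniform on $\{1,\dots,m\}$, and the test label is a bit $b$.

For greedy UAL, let $\theta=(b,c,u)$ with fair bits $b,c$. The pool contains $c$, $b\oplus c$ and the indicators $1\{b=1,u=i\}$. Two labels give zero regret. However, $c$ and $b\oplus c$ are each independent of $b$, so greedy UAL queries indicators. After $N\le m/2$ steps, all the answers are negative with probability at least $3/4$. The regret is therefore at least $\frac34h(\frac13)$ for all $N\le M/8$.

For BALD, let $\theta=(b,u)$ with $m\ge4$ and $\Pr(b=1)=1/(2m)=1/M$. The pool contains $b$ and the indicators $1\{u=i\}$. One label gives zero regret. However, BALD prefers the indicators until $u$ is found. Its regret is therefore at least $\frac12h(1/M)\ge1/M$ for all $N\le M/4$.

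In both examples, Theorem 2 gives regret at most $M^{-2}$ after $O(\log^2M)$ labels.

## III. The Minimax Regret

In this section, the optimization over policies in (1) is removed. In the repeated protocol, define

$$\Gamma(n)=\sup_\mu\Big\{R(\mu)-n\max_{z\in\mathcal Z}S(\mu,z)\Big\}.\tag{5}$$

This quantity involves one training label and one test label. It is nonnegative, as is seen by taking a point mass.

*Theorem 3 (Single-Letter Redundancy-Capacity):* In the repeated protocol, for every $N\ge N_0(n,\gamma,\varepsilon)$,

$$\Gamma(880\,n)\le R_n\qquad\text{and}\qquad R_N\le(1+\gamma)\,\Gamma(n)+\varepsilon.$$

The proof is provided in Appendix C. Thus $\Gamma(0)$ is the capacity of the channel from $\theta$ to the test label, and the effect of the training labels is captured by a linear penalty.

### A. A Near-Minimax Policy

Algorithm 1 selects a prior for RWI by multiplicative weights [17], using only simulated labels. It accepts a target regret $\lambda(\theta)$ for each hypothesis.

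**Algorithm 1** Minimax RWI

1. Set $\delta=\varepsilon/6$, $A=\log(M/\delta)$, $K=\lceil41A^2\varepsilon^{-2}\log M\rceil$ and $\eta=\sqrt{8\log M/K}/(3A)$. Let $\pi_1$ be uniform.
2. Let $\mathrm{RWI}(\pi)$ denote $N$ steps of RWI from the prior $\pi$, followed by the learner $(1-\delta)T_{\mu_N}+\delta T_{\pi_1}$.
3. For $i=1,\dots,K$:
   - For each $\theta$, simulate $\mathrm{RWI}(\pi_i)$ under $\theta$. Let $\ell_i(\theta)$ be the divergence of $T_\theta$ from the resulting learner.
   - Set $\pi_{i+1}(\theta)\propto\pi_i(\theta)\exp\{\eta(\ell_i(\theta)-(1+\gamma)\lambda(\theta))\}$.
4. Draw $i$ uniformly from $\{1,\dots,K\}$ and run $\mathrm{RWI}(\pi_i)$ on the real labels.

*Theorem 4 (Near-Minimax Policy):* Let $N\ge N_0(n,\gamma,\varepsilon)$.

(a) With $\lambda=0$, the worst-case regret of Algorithm 1 is at most $(1+\gamma)R_n+\varepsilon$.

(b) Suppose that $\lambda:\Theta\to[0,\log M]$, and that some $n$-label policy and learner have regret at most $\lambda(\theta)$ under every $\theta$. Then Algorithm 1 has regret at most $(1+\gamma)\lambda(\theta)+\varepsilon$ under every $\theta$.

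For finite alphabets, the number of operations is polynomial in $M$, $|\mathcal Z|$, $|\mathcal X|$, $|\mathcal Y|$, $N$ and $1/\varepsilon$.

The proof is provided in Appendix C.

*Remark 2:* Deterministic policies are optimal for a fixed prior but, contrary to the statement of [1, Th. 2], not always for (1). Let $\Theta=\{1,2,3\}$, $Y=\theta$ and $n=1$, with the queries $1\{\theta=i\}$. A fixed query leaves two hypotheses indistinguishable and has worst-case regret $\log2$. A uniformly random query has regret $\frac23\log2$ under every $\theta$.

### B. Necessity of the Logarithmic Factor

*Theorem 5:* For all $n\ge1$, $m\ge3$ and $0<\gamma\le\frac16$, there is a model with $M=2m$ in which

$$R_N>(1+\gamma)\Gamma(n)+\frac\gamma3\qquad\text{for all } N\le\frac{n\log m}{10\gamma}.$$

The proof is provided in Appendix D. Hence the dependence of Theorem 3 on $n$, $\gamma$ and $M$ is tight, apart from the terms $\log n$, $\log\log M$ and $\log(1/\varepsilon)$ in (4).

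*Remark 3:* A logarithmic overhead is also needed for computational reasons, by the standard reduction from set cover (compare [12]). Let $\Theta$ consist of the elements of the universe and an extra hypothesis $0$, with a uniform prior. Each set is a query about membership of $\theta$, and $Y=1\{\theta\ne0\}$. A cover of size $n$ gives $R_n(\pi)=0$. If the queries of a deterministic policy under $\theta=0$ do not form a cover, its Bayes regret is at least $(2\log2)/M$. Set cover is NP-hard to approximate within $(1-\alpha)\log M$ for every fixed $\alpha>0$ [18]. Therefore, unless P = NP, no deterministic polynomial-time policy satisfies Theorem 2 with $\varepsilon=1/M$ and $N\le(1-\alpha)n\log M$.

## IV. Special Cases

### A. Diagnosis With Noisy Tests

Let $Y$ be a function of $\theta$, and consider the persistent protocol. This is the setting of [9].

*Corollary 1:* There is an absolute constant $c>0$ with the following property. Let $0<\delta\le\frac12$, and suppose that some $n$-label policy identifies $Y$ with error probability at most $c\delta/\log(M/\delta)$. Then RWI, followed by the maximum a posteriori decision, has error probability at most $\delta$ after $O\big(n\log\frac{nM}\delta\log\frac{\log M}\delta\big)$ labels.

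*Proof:* By Fano's inequality, an error probability $\delta'$ gives $R_n(\pi)\le\delta'\log(eM/\delta')$, which is at most $\delta/4$ when $c$ is small. Theorem 2 with $\gamma=1$ and $\varepsilon=\delta/2$ gives $H(Y|O_N)\le\delta$. The error probability is at most this entropy, since $1-\max_yp_y\le-\log\max_yp_y\le H(p)$. ∎

For comparison, the bound of [9] is $O\big(\frac n{c_0}(\log\frac{nM}\delta\log\frac M\delta)^2\big)$, where $c_0=\min_z(1-2\eta_z)^2$ and $\eta_z$ is the flip probability of test $z$. Corollary 1 removes the square, the noise factor and the restrictions on the tests.

### B. Continuous Classes

*Corollary 2:* Let $\Theta$ be arbitrary and let the label alphabets be finite. Suppose that after any sequence of at most $N+1$ pool or test labels, the posterior has density at most $M\ge2$ with respect to $\pi$. Then Theorem 2 holds with this value of $M$.

*Proof:* Appendix A does not use the finiteness of $\Theta$. Appendix B uses it only through the three properties (B1)–(B3) of a function $s$. Take $s=\log M-\log(d\mu/d\pi)$. Properties (B2) and (B3) are immediate. The density bound after one more label says that the likelihood ratio of that label is at most $e^{s(\theta)}$, which gives (B1). ∎

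For example, consider logistic regression with a uniform prior on a ball of radius $\rho_1$ in $\mathbb R^d$, and features of norm at most $\rho_2$, where $\rho_1\rho_2\ge1$. Each log-likelihood is $\rho_2$-Lipschitz in $\theta$. Shrink the ball towards $\theta$ by the factor $2\rho_1\rho_2(N+1)$. On the resulting set, the total likelihood is at least $1/e$ times its value at $\theta$. Hence one may take $M=e\,(2\rho_1\rho_2(N+1))^d$.

For this Bayesian problem, RWI therefore reaches $(1+\gamma)R_n(\pi)+\varepsilon$ with $nd/\gamma$ labels, up to a factor polylogarithmic in $nd\rho_1\rho_2/(\gamma\varepsilon)$.

## V. Conclusion

In this work, the minimax active learning problem was reduced to a one-step criterion, for well-specified finite classes and up to logarithmic factors in the budget. The same criterion bounds the gain of every adaptive policy, defines a competitive myopic policy and gives a single-letter expression for the minimax regret.

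The constants were not optimized, and it is not shown that both logarithms in (4) are needed. The running time is polynomial in $M$ rather than in $\log M$. Misspecified classes remain to be treated.

## Appendix A
## Proof of Theorem 1

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a metric, that $H^2$ is convex in each argument, and that $H^2\le D$.

### A. A Product Inequality

*Lemma 1:* If $U$ and $O$ are conditionally independent given $\theta$, then

$$I(U;O)\le44\,\mathbf E_\theta\big[D(P_{U|\theta}\|P_U)\,H^2(P_{O|\theta},P_O)\big].$$

*Proof:* Let $f(t)=t\log t-t+1$ and $\Delta(t)=(t-1)^2/(t+1)$. For $t\ge0$,

$$\Delta(t)\le2(\sqrt t-1)^2\le2f(t)\le2(t-1)^2.$$

Fix $(u,o)$ and set

$$\xi=\frac{dP_{U|\theta}}{dP_U}(u),\qquad\zeta=\frac{dP_{O|\theta}}{dP_O}(o).$$

These are nonnegative functions of $\theta$ with mean one. The density of $P_{UO}$ with respect to $P_U\times P_O$ is $g=\mathbf E[\xi\zeta]$. We claim that

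$$f(g)\le22\,\mathbf E[f(\xi)\Delta(\zeta)].\tag{6}$$

Suppose first that $g\le8$. Since $g-1=\mathbf E[(\xi-1)(\zeta-1)]$, the Cauchy-Schwarz inequality gives

$$f(g)\le(g-1)^2\le\mathbf E[\Delta(\xi)\Delta(\zeta)]\;\mathbf E[(\xi+1)(\zeta+1)].$$

The last factor equals $g+3\le11$, and (6) follows from $\Delta\le2f$.

Suppose now that $g>8$. Let $F=\{\zeta\ge2\}$ and

$$g'=\mathbf E[\zeta1_F\,\xi]+\big(1-\mathbf E[\zeta1_F]\big).$$

Then $g'\ge g-2$, because $\mathbf E[\xi\zeta1_{F^c}]\le2$. Jensen's inequality and $f(1)=0$ give

$$f(g')\le\mathbf E[\zeta1_Ff(\xi)]\le6\,\mathbf E[\Delta(\zeta)f(\xi)],$$

since $\zeta\le6\Delta(\zeta)$ on $F$. The function $f$ is increasing on $[1,\infty)$. Also $f(g)\le2f(g-2)$ for $g\ge8$: this holds at $g=8$, and the right side has the larger derivative. This proves (6).

Integrating (6) against $P_U\times P_O$ and using $\Delta(t)\le2(\sqrt t-1)^2$ completes the proof. ∎

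### B. Comparison With Independent Labels

Fix an $n$-label policy, defined arbitrarily on impossible histories, and include its seed in the transcript. Let $P_\theta$ be the law of the transcript under $\theta$. Let $P_0$ be its law when every query $z$ is answered by a fresh draw from $P_{\mu,z}$, with $\mu$ held fixed.

The next lemma is the subadditivity of the Hellinger distance [19], [20]. A proof is included for completeness.

*Lemma 2:* For $\mu$-almost every $\theta$,

$$H^2(P_\theta,P_0)\le10\,\mathbf E_0\sum_{t=1}^nk_\mu(\theta,z_t).$$

*Proof:* Let $V_t$ be the square root of the likelihood ratio of $P_\theta$ to $P_0$ after $t$ labels. Let $h_t=H^2(P_{\theta,z_t},P_{\mu,z_t})$ and $G=\mathbf E_0\sum_th_t$. Given the past and $z_t$, the mean of $V_t$ is $V_{t-1}(1-h_t/2)$.

Let $\sigma$ be the first time at which $V_t\ge2$, or $n$ if there is none. Then

$$1-\mathbf E_0V_\sigma=\mathbf E_0\sum_{t\le\sigma}V_{t-1}h_t/2\le G.$$

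Since $\mathbf E_0V_\sigma^2=1$, it follows that $\mathbf E_0(V_\sigma-1)^2\le2G$. For $v\ge2$ we have $v\le2(v-1)^2$, so $\mathbf E_0[V_\sigma1\{V_\sigma\ge2\}]\le4G$.

Finally, $V_n\ge V_\sigma1\{V_\sigma<2\}$. Therefore $H^2(P_\theta,P_0)=2(1-\mathbf E_0V_n)\le10G$, and $h_t\le k_\mu(\theta,z_t)$. ∎

### C. Completion of the Proof

Let $U=(X,Y)$ and $P_O=\mathbf E_\mu P_\theta$. By the chain rule, the gain of the policy is

$$R(\mu)-I(\theta;Y|X,O_n)=I(U;O_n).$$

The triangle inequality and convexity give

$$H^2(P_\theta,P_O)\le2H^2(P_\theta,P_0)+2\,\mathbf E_{\theta'\sim\mu}H^2(P_{\theta'},P_0).$$

Multiply by $r_\mu(\theta)$ and average over $\theta$. The law $P_0$ does not depend on $\theta$, so Lemmas 1 and 2 yield

$$I(U;O_n)\le880\,\mathbf E_0\sum_{t=1}^n\Big(\mathbf E_\mu[r_\mu(\theta)k_\mu(\theta,z_t)]+R(\mu)B(\mu,z_t)\Big)\le880\,n\,S^*(\mu).$$

A policy in the persistent protocol is a particular policy in the repeated protocol on the available pool, so both protocols are covered. ∎

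## Appendix B
## Proof of Theorem 2

Let $\mathcal F_t$ be the history after $t$ labels, so that $z_{t+1}$ is $\mathcal F_t$-measurable. Define, for $\kappa\ge1$,

$$L=2\log\frac{36\kappa M}{\varepsilon},\qquad j=\Big\lceil\log\frac{8\log M}{\varepsilon}\Big\rceil.$$

*Proposition 1:* Suppose that $\Lambda_t$ is a nonnegative martingale and that

$$R(\mu_t)\le\Lambda_t+\kappa\,S(\mu_t,z_{t+1})\qquad\text{for all }t<N.\tag{7}$$

If $N\ge22j\kappa L/\gamma$, then $\mathbf ER(\mu_N)\le(1+\gamma)\Lambda_0+\varepsilon$.

### A. Proof Idea

A label with a large score $S$ need not reduce the expected regret at all. The regret is therefore replaced by a slightly larger potential, in which each hypothesis is weighted according to its code length. Entropy-weighted potentials of a pairwise form appear in [9]. The first part of $S$ decreases this potential. The second part consumes posterior entropy, so it can be large only in a limited number of steps.

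### B. The Potential

For a posterior $\mu$, let $s(\theta)=\log(1/\mu(\theta))$ on its support. The subscript $\mu$ is dropped, and a prime denotes the value after the label $y$ of a query $z$. Only the following properties of $s$ are used:

- (B1) $0\le r(\theta)\le s(\theta)$ and $0\le k(\theta,z)\le s(\theta)$.
- (B2) $\mathbf E_\mu e^s\le M$.
- (B3) $s'(\theta)=s(\theta)-\log\frac{dP_{\theta,z}}{dP_{\mu,z}}(y)$.

Let $\bar s=\mathbf E_\mu s$. Then $R,B\le\bar s\le\log M$ and $\mathbf E\bar s'=\bar s-B$. Since $s^2\le3e^{s/2}$ for $s\ge0$,

$$\mathbf E_\mu[s^21\{s>L\}]\le3Me^{-L/2}=\frac{\varepsilon}{12\kappa}=:\tau.\tag{8}$$

Set $\beta=\gamma/3$ and $a=\beta/L$, and define

$$\Psi(\mu)=\min_Q\mathbf E_\mu\big[(1+as(\theta))\,D(T_\theta\|Q)\big].$$

The minimizer is $Q_\mu=\mathbf E_\mu[wT_\theta]$, where $w=(1+as)/(1+a\bar s)$.

The weights $1+as$ are at least one, so $\Psi\ge R$. Choosing $Q=T_\mu$, and using (B1) and (8) on $\{s>L\}$, gives an upper bound. Together,

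$$R\le\Psi\le(1+\beta)R+\tau\le2\log M.\tag{9}$$

### C. A Single Step

Let $\ell(\theta)=D(T_\theta\|Q_\mu)$ and $W=\mathbf E_\mu[\ell(\theta)k(\theta,z)]$. Use the old minimizer $Q_\mu$ in $\Psi(\mu')$. Averaging over $y\sim P_{\mu,z}$ and $\theta\sim\mu'$ is the same as averaging over $\theta\sim\mu$ and $y\sim P_{\theta,z}$. Hence (B3) gives

$$\mathbf E\Psi(\mu')\le\mathbf E_\mu\big[(1+as(\theta)-ak(\theta,z))\ell(\theta)\big]=\Psi(\mu)-aW.\tag{10}$$

Next, $W$ is compared with $S$. The Donsker-Varadhan inequality states that $\mathbf E_P\varphi\le D(P\|Q)+\log\mathbf E_Qe^\varphi$. Applied with $\varphi=\log(dQ_\mu/dT_\mu)$, it gives

$$r(\theta)=\ell(\theta)+\mathbf E_{T_\theta}\varphi\le2\ell(\theta)+\chi^2(Q_\mu\|T_\mu).$$

With $U=(X,Y)$, we have $dQ_\mu/dT_\mu=\mathbf E[w|U]$. Therefore $\chi^2(Q_\mu\|T_\mu)\le a^2\operatorname{Var}(\mathbf E[s|U])$.

Split $s=\min(s,L)+(s-L)_+$. By Pinsker's inequality, the conditional mean of the first term has variance at most $L^2I(\theta;U)/2=L^2R/2$. By (8), that of the second has variance at most $\tau$. Hence

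$$\chi^2(Q_\mu\|T_\mu)\le\beta^2R+2a^2\tau.$$

Substituting in (3), and using $\beta\le1$ and $a^2B\le1$,

$$S\le2W+2RB+2\tau.\tag{11}$$

Call step $t+1$ *quiet* if $B(\mu_t,z_{t+1})\le\beta/(2\kappa)$. Let $c=(1-\beta)/(1+\beta)$, so that $1/c\le1+\gamma\le2$, and define

$$\Phi_t=\Psi(\mu_t)-\frac{\Lambda_t+3\kappa\tau}{c}.$$

In a quiet step, (7), (11) and (9) imply

$$2\kappa W\ge(1-\beta)R-\Lambda_t-2\kappa\tau\ge c\,\Psi-\Lambda_t-3\kappa\tau=c\,\Phi_t.$$

Let $\rho=ac/(2\kappa)$. By (10) and the martingale property of $\Lambda_t$,

$$\mathbf E[\Phi_{t+1}|\mathcal F_t]\le\begin{cases}(1-\rho)\Phi_t&\text{in a quiet step,}\\ \Phi_t&\text{otherwise.}\end{cases}\tag{12}$$

This holds whatever the sign of $\Phi_t$.

### D. Counting the Steps

Given any history, the expected sum of all future values of $B$ is at most $\bar s\le\log M$. The expected number of future steps that are not quiet is therefore at most $6\kappa\gamma^{-1}\log M$. Let $J=\lceil6e\kappa\gamma^{-1}\log M\rceil$. Apply Markov's inequality after every $J$ such steps. It follows that at least $jJ$ of them occur with probability at most $e^{-j}$.

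Let $G_t$ be the number of quiet steps among the first $t$, and let $G=\lceil j/\rho\rceil$. Since $1/\rho\le12\kappa L/\gamma$ and $J\le9\kappa L/\gamma$, we have $N\ge G+jJ$. Thus

$$\Pr(G_N<G)\le e^{-j}.$$

Let $\sigma$ be the first time at which $G_t=G$, or $N$ if there is none. The variable $G_{t+1}$ is $\mathcal F_t$-measurable, so by (12) the process $(1-\rho)^{-G_t}\Phi_t$ is a supermartingale. With $\omega=(1-\rho)^{G-G_\sigma}$, optional stopping and (9) give

$$\mathbf E[\omega\Phi_\sigma]\le(1-\rho)^G\Phi_0\le2e^{-j}\log M.$$

Moreover, $0\le1-\omega\le1\{G_N<G\}$ and $\Phi_\sigma\le2\log M$. Therefore

$$\mathbf E\Phi_\sigma\le4e^{-j}\log M\le\varepsilon/2.$$

The function $R(\mu)=\min_Q\mathbf E_\mu D(T_\theta\|Q)$ is concave, so $R(\mu_t)$ is a supermartingale. Consequently,

$$\mathbf ER(\mu_N)\le\mathbf E\Psi(\mu_\sigma)=\mathbf E\Phi_\sigma+\frac{\Lambda_0+3\kappa\tau}{c}\le(1+\gamma)\Lambda_0+\varepsilon.$$

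This proves Proposition 1. ∎

### E. Completion of the Proof

Fix a competing $n$-label policy and learner with finite Bayes regret. Run it on the same $\theta$ as RWI. In the repeated protocol it receives fresh labels, and in the persistent protocol it receives the same labels as RWI. Let $\Lambda_t$ be the conditional expectation, given $\mathcal F_t$, of the divergence of $T_\theta$ from the competitor's final learner. This is a nonnegative martingale, and $\Lambda_0$ is the competitor's Bayes regret.

Given $\mathcal F_t$, the parameter has law $\mu_t$ and the labels already seen by RWI are constants. The competitor obtains at most $n$ further labels, all from features that are still available. By Theorem 1,

$$\Lambda_t\ge R(\mu_t)-880\,n\,S^*(\mu_t).$$

Hence (7) holds with $\kappa=880n$, or with $\kappa=1760n$ for the approximate maximizer of Remark 1. Apply Proposition 1, note that $\mathbf ER(\mu_N)=I(\theta;Y|X,O_N)$, and take the infimum over competitors. ∎

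## Appendix C
## Proof of Theorems 3 and 4

Suppose that $\lambda:\Theta\to[0,\log M]$ is such that, for every prior $\pi$,

$$\mathbf ER(\mu_N)\le(1+\gamma)\,\mathbf E_\pi\lambda+\varepsilon/3\tag{13}$$

under RWI. We show that Algorithm 1 then has regret at most $(1+\gamma)\lambda(\theta)+\varepsilon$ under every $\theta$.

The learner in step 2 satisfies $\ell_i(\theta)\le A$ and $\ell_i(\theta)\le r_{\mu_N}(\theta)+2\delta$. Hence the gains

$$v_i(\theta)=\ell_i(\theta)-(1+\gamma)\lambda(\theta)$$

lie in an interval of length $3A$. By (13), the expectation of $\sum_\theta\pi_i(\theta)v_i(\theta)$ given $\pi_i$ is at most $2\varepsilon/3$.

The exponential weights bound [21, Th. 2.2] states that, for every sequence of gains in such an interval and every $\theta$,

$$\frac1K\sum_{i=1}^Kv_i(\theta)\le\frac1K\sum_{i=1}^K\sum_{\theta'}\pi_i(\theta')v_i(\theta')+3A\sqrt{\frac{\log M}{2K}}.$$

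The last term is at most $\varepsilon/3$. The expectation of the left side is exactly the regret of Algorithm 1 under $\theta$, minus $(1+\gamma)\lambda(\theta)$. This proves the claim.

Theorem 2, applied with $\varepsilon/3$, gives (13) for the function $\lambda$ of Theorem 4(b). By (2), it also gives (13) for the constant function $\lambda=R_n\le\log M$. A constant $\lambda$ cancels in the normalization of $\pi_{i+1}$, so the algorithm is then the same as with $\lambda=0$. The algorithm makes $KM+1$ runs of RWI, and Theorem 4 follows.

For Theorem 3, inequality (2) and Theorem 1 give $R_n\ge R(\mu)-880nS^*(\mu)$ for every $\mu$. This is the lower bound. For the upper bound, definition (5) shows that RWI satisfies (7) with $\kappa=n$ and the constant martingale $\Lambda_t=\Gamma(n)\in[0,\log M]$. Proposition 1 then gives (13) with $\lambda=\Gamma(n)$, and the claim above completes the proof. ∎

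## Appendix D
## Proof of Theorem 5

Let $\theta=(u,v)\in\{1,\dots,m\}\times\{0,1\}$. With probability $g=2\gamma/\log m$, the test feature asks for $(u,v)$. Otherwise it asks for $v$. Thus

$$R(\mu)=H(v)+gH(u|v).$$

The pool consists of the subsets $F\subseteq\{1,\dots,m\}$. A query returns $1\{u\in F\}$ with probability $\omega=6\gamma/n$, and an erasure otherwise. Hence $B(\mu,F)=\omega\,h(\mu(u\in F))$.

We first show that some $F$ satisfies $h(\mu(u\in F))\ge H(u)/(2\log m)$. If every value of $u$ has probability at most $2/3$, then some $F$ has probability in $[\frac13,\frac23]$, and $h(\frac13)>\frac12$. Otherwise, one value has probability $1-t$ with $t<\frac13$. Then $t\le h(t)$ and

$$H(u)\le h(t)+t\log m\le2h(t)\log m,$$

so that value can be taken as $F$.

If $R(\mu)>\log2$, it follows that

$$nS^*(\mu)\ge n\log2\cdot\frac{\omega H(u)}{2\log m}\ge gH(u),$$

and so $R(\mu)-nS^*(\mu)\le H(v)\le\log2$. Therefore $\Gamma(n)\le\log2$.

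Under the uniform prior, $N$ labels carry no information about $v$ and at most $N\omega\log2$ nats about $u$. For $N\le n\log m/(10\gamma)$, this gives

$$R_N\ge\log2+g(\log m-N\omega\log2)\ge\log2+2\gamma(1-0.6\log2)>(1+\gamma)\log2+\frac\gamma3.$$

∎

## References

[1] S. Shayovitz and M. Feder, "Universal active learning via conditional mutual information minimization," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 2, 2021.

[2] N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel, "Bayesian active learning for classification and preference learning," 2011, arXiv:1112.5745.

[3] F. Bickford Smith, A. Kirsch, S. Farquhar, Y. Gal, A. Foster, and T. Rainforth, "Prediction-oriented Bayesian active learning," in *Proc. AISTATS*, 2023.

[4] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations," in *Proc. NIPS*, 2010.

[5] S. Mussmann *et al.*, "Active learning with expected error reduction," 2022, arXiv:2211.09283.

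[6] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," 2026, arXiv:2607.06642.

[7] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *J. Artif. Intell. Res.*, vol. 42, pp. 427–486, 2011.

[8] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, "Sequential information maximization: When is greedy near-optimal?" in *Proc. COLT*, 2015.

[9] Y. Chen, S. H. Hassani, and A. Krause, "Near-optimal Bayesian active learning with correlated and noisy tests," 2016, arXiv:1605.07334.

[10] C. Tosh and S. Dasgupta, "Diameter-based active learning," in *Proc. ICML*, 2017.

[11] C. Tosh, M. Tec, and W. Tansey, "Targeted active learning for probabilistic models," 2022, arXiv:2210.12122.

[12] E. Price and Y. Zhou, "A competitive algorithm for agnostic active learning," in *Proc. NeurIPS*, 2023.

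[13] Y. Zhou, E. Price, and T. Nguyen, "Near-polynomially competitive active logistic regression," in *Proc. AISTATS*, 2025, arXiv:2503.05981.

[14] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," 2021, arXiv:2112.13487.

[15] D. J. Foster, N. Golowich, and Y. Han, "Tight guarantees for interactive decision making with the decision-estimation coefficient," in *Proc. COLT*, 2023.

[16] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," in *Proc. NeurIPS*, 2024.

[17] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, vol. 29, pp. 79–103, 1999.

[18] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

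[19] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[20] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," in *Proc. NeurIPS*, 2024.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.
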